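# Learning Regions of Attraction from Random Data: Homogenization and the Learnability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown Lipschitz vector field in dimension $d\ge2$, with a single equilibrium in the closed admissible set, is evaluated without noise at $n$ independent random points. An upper bound $M$ on its Lipschitz constant is known. We determine what such data certify, almost surely as $n\to\infty$, on compact subsets of the admissible set. For a $C^1$ field and any strict bound $M$, the cone program of Tacchi, Lian and Jones, with a freely chosen tessellation, certifies the robust region of attraction of an explicit deterministic inclusion, up to a factor $1+o(1)$ in its disturbance. For large $M$ the program is nearly optimal: with $(1+\varepsilon)n$ samples it certifies everything that any method free of false positives can certify with $n$. Finally, when the set known beforehand to be attracted is small, their necessary covering condition is asymptotically sufficient. The largest bounds $M$ allowed by the covering and by the program grow like $(n/\log n)^{1/d}$, while their difference tends to zero.

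**Keywords.** Stability of nonlinear systems, Data-driven analysis, Lyapunov methods, Stochastic homogenization, Random coverings.

## 1 Introduction

A stability guarantee drawn from measurements must hold for every system that could have produced them. Tacchi, Lian and Jones [1] obtain such guarantees from fixed evaluations of a vector field and a bound $M$ on its Lipschitz constant $L$. A second order cone program (SOCP) returns a piecewise affine (PWA) Lyapunov function. This function extends a known attracted set, the prior, to a larger part of the region of attraction (RoA).

Three questions remain. How much of the RoA does a dataset certify? Could another method certify more? Which datasets allow learning at all? For the last one, [1, Section 5.1] proves a necessary ball covering condition and considers a sufficient condition out of reach. The same gap is noted in [2].

We answer these questions asymptotically, in dimension $d\ge2$, for noise-free samples drawn independently from a continuous positive density. The tessellation is free and the closed admissible set contains a single equilibrium. No hyperbolicity, and no regularity of the boundary of the RoA, is assumed. The contributions are as follows.

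- For $C^1$ dynamics and every $M>L$, we identify the region certified by the SOCP. The random uncertainty set acts through its expectation, which has size $n^{-1/d}$ (Theorem 7).
- We prove that for large $M$ no method free of false positives saves more than an $\varepsilon$-fraction of the samples (Theorem 8 and Corollary 10).
- We prove that for a small prior the covering condition is sufficient, up to a vanishing additive error in $M$. Outside a set of bounds $M$ of finite measure, the SOCP becomes feasible at the very sample that completes the covering (Theorem 11).

### Previous Work

PWA Lyapunov functions for inclusions are computed in [4]. The data-driven framework of [1] is developed further in [2,3], and derivative bounds replace Lipschitz bounds in [6]. Sufficiently dense data are known to give a certificate ([1, Appendix B], [5]). Probabilistic guarantees appear in [7], trajectory-based verification in [8], and minimax bounds for sampled reachability in [9]. Asking for a property of all systems consistent with the data is the informativity viewpoint of [10].

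Several ideas used here come from elsewhere. The size of the largest hole in a random sample is classical [11], and so is the mean distance to the nearest sample [13]. In approximation theory, averaged distances are known to remove logarithmic losses [14]. Theorem 11 resembles the fact that a random geometric graph becomes connected when its last isolated vertex disappears [12]. Our proofs adapt path counting from greedy lattice animals [15], the closing of a near return [16], converse Lyapunov constructions [17,18], and extremal aiming [19].

Section 2 sets up the problem. Section 3 derives the homogenization law, Section 4 proves optimality, and Section 5 treats learnability. Section 6 gives an example. Three longer proofs are in the appendices.

**Notation.** The norm $|\cdot|$ is Euclidean, $\mathbf B(x,r)$ is an open ball, and $\omega_d$ is the volume of the unit ball. Curves are absolutely continuous, and *infinite* means defined on $[0,\infty)$. We set
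$$h=n^{-1/d},\qquad \ell_n=h\log^4n.$$
Positive constants $c,C$ do not depend on $n$. *Eventually* means almost surely for all large $n$. We use Kirszbraun's theorem [20]: an $M$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has an $M$-Lipschitz extension to $\mathbb R^d$.

## 2 Learning regions of attraction from random data

### 2.1 Unknown dynamic system, random data

Consider $\dot x=f(x)$ on a bounded open set $X\subset\mathbb R^d$, $d\ge2$. The RoA $\mathbf R$ consists of the points whose trajectory stays in $X$ and tends to $0$. The following assumptions hold throughout.

**Assumption 1.** The field $f:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz. The origin is asymptotically stable and is the only zero of $f$ in $\overline X$. A compact prior $A\subset\mathbf R$ with $0\in\operatorname{int}A$ is known.

**Assumption 2.** There is $c_0>0$ such that, for $x\in\partial X$ and $0<r\le c_0$, some point within $r$ of $x$ lies at distance at least $c_0r$ from $X$.

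This holds for convex sets and for interiors of finite unions of convex polytopes.

**Assumption 3.** The points $x_1,x_2,\dots$ are independent, with a common density $p$ that is continuous and positive near $\overline X$. The pairs $(x_i,f_i=f(x_i))$, $i\le n$, and a bound $M\ge L$ are known.

A field is *consistent* if it is $M$-Lipschitz and interpolates the data. Put
$$F(x)=\bigcap_{i\le n}\overline{\mathbf B}(f_i,M|x-x_i|),\qquad \rho(x)=\min_{i\le n}|x-x_i|.$$
Consistent fields take their values in $F$. The triangle inequality gives
$$\overline{\mathbf B}\big(f(x),(M-L)\rho(x)\big)\subset F(x)\subset\overline{\mathbf B}\big(f(x),(M+L)\rho(x)\big).\tag{1}$$

Let $Z=\overline X\setminus\operatorname{int}A$. Fix a compact neighbourhood $Z'$ of $Z$ near which $f\neq0$ and $p$ is continuous and positive.

### 2.2 Three regions

A curve *succeeds* if it reaches $A$ before leaving $X$. A *failure* is a curve in $Z$ that is infinite or ends on $\partial X$.

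The first region, $\mathbf R_n^*(M)$, is the set of points from which the trajectory of every consistent field succeeds. A method is *sound* if it certifies only such points.

The second region is the one produced by the SOCP.

**Definition 1.** A *certificate* for $S\subset X$ consists of a triangulated polytope $Y=\bigcup_kY_k\subset X$, a level $a$, and a continuous function $V$ on $Y$ that is affine with gradient $q_k$ on each simplex $Y_k$. We require $S\setminus A\subset\{x\in Y:V(x)<a\}$ and $V\ge a$ on $\partial Y\setminus A$. We also require vectors $\gamma_{i,k}$ such that, at every vertex $y$ of $Y_k$,
$$\sum_i\gamma_{i,k}=q_k,\qquad \sum_i\big(f_i\cdot\gamma_{i,k}+M|\gamma_{i,k}|\,|y-x_i|\big)<0.\tag{2}$$
The set of points having a certificate is $\mathbf R_n^{\rm PWA}(M)$.

The constraints (2) are those of [1, Theorem 8]. Here the polytope is chosen freely, and we omit the additional affine piece that [1] places on $A$.

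**Lemma 2.** If $S$ has a certificate, every solution of $\dot x\in F(x)$ from $S$ succeeds. In particular, $\mathbf R_n^{\rm PWA}(M)\subset\mathbf R_n^*(M)$. Conversely, a compact $S\subset X$ has a certificate if no solution from $S$ is a failure.

*Proof.* See Appendix A. ∎

The third region is deterministic. A *disturbance* $\mathcal B$ is a continuous map, defined near $\overline X$, whose values are compact convex neighbourhoods of $0$. A positive function stands for the centred balls of that radius. Let $\mathbf H(\mathcal B)$ be the set of points of $X$ from which every solution of
$$\dot x\in f(x)+\mathcal B(x)$$
succeeds. It shrinks when $\mathcal B$ grows.

**Lemma 3.** Fix a compact $K\subset X$, a disturbance $\mathcal B$ and $\varepsilon>0$.

(a) There are $s_0,c_1>0$ with the following property. If a curve satisfies $|\dot z-f(z)|\le s_0$, stays within $s_0$ of $Z$, and is infinite or ends outside $X$, then it stays at distance at least $2c_1$ from $A$.

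(b) Let $s$ be small and $x_0\in K\setminus\mathbf H(s\mathcal B)$. Then some solution of $\dot z\in f(z)+(1+\varepsilon)s\mathcal B(z)$ from $x_0$ stays within $s$ of $Z$, and is infinite or ends at distance at least $cs$ from $X$.

(c) Let $s,\eta$ be small. Let $x$ be a curve from $x_0\in X$ that stays within $\eta$ of $Z$ and is infinite or ends on $\partial X$. Put $w=\dot x-f(x)$. Suppose time is cut into windows of duration at most $\eta$, on each of which $\int|w|\le\eta s$ and the mean of $w$ lies in $s\mathcal B(x^0)$, where $x^0$ is the first point of the window. Then $x_0\notin\mathbf H((1+\varepsilon)s\mathcal B)$.

*Proof.* (a) The set $\mathbf R$ is open, so it contains a compact neighbourhood of $A$, which is attracted uniformly. By Grönwall's inequality, a slightly perturbed trajectory meeting this neighbourhood stays in $X$ until it enters a small ball about $0$. The hypotheses exclude this.

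(b) Some solution $x$ from $x_0$ is a failure. If it is infinite, take $z=x$. If it ends at time $T$, then $T$ is bounded below in terms of $K$. Take $q$ from Assumption 2 at $x(T)$ with $r=\varepsilon's$, and add $(t/T)(q-x(T))$ to $x(t)$. This changes $\dot x-f(x)$ by $O(\varepsilon's)$, so a small $\varepsilon'$ suffices.

(c) Let $\bar w$ be the step function of window means, and put $z(t)=x(t)-\int_0^t(w-\bar w)$. Then $|z-x|\le2\eta s$, with $z=x$ at the ends of windows. Moreover,
$$\dot z-f(z)=\bar w+f(x)-f(z)\in(1+\varepsilon)s\mathcal B(z).$$
By (a), $z$ avoids $A$, so it does not succeed. ∎

## 3 Homogenization of the uncertainty

### 3.1 Holes in the data

For compact $S\subset Z$, define the covering level
$$M_n^{\rm cov}(S)=\min_{x\in S}\ \max_{i\le n}\frac{|f_i|}{|x-x_i|}.$$
The condition $S\subset\bigcup_i\mathbf B(x_i,|f_i|/M)$ of [1, Lemma 11] reads $M<M_n^{\rm cov}(S)$. Put $\psi=p|f|^d$.

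The first $n$ samples have the law of a Poisson process of intensity $np$ conditioned to have $n$ points. That event has probability at least $1/(3\sqrt n)$. Hence events of Poisson probability $O(n^{-2})$ eventually do not occur.

**Lemma 4.** (a) Eventually, $\rho\le h\log n$ on $Z'$.

(b) Almost surely, all limit points of $M_n^{\rm cov}(S)^d\log n/(\omega_dn)$ lie between $\min_S\psi$ and $\inf_{\operatorname{int}S}\psi$.

(c) For $\kappa>0$ there is $k_0$ such that eventually, for every $x^0\in Z$, the set
$$\{x\in\mathbf B(x^0,2\ell_n):\rho(x)>\kappa h(\log n)^{1/d}\}$$
is covered by $k_0$ closed balls of radius $h\log n$.

*Proof.* (a) Take a union bound over an $h$-net, which has $O(n)$ points.

(b) The covering level differs from $\min_S|f|/\rho$ by at most $L$. Put $\mu_n=(\theta\omega_dn/\log n)^{1/d}$. A ball about $x$ of radius $(1+o(1))|f(x)|/\mu_n$ is empty with probability $n^{-\psi(x)/\theta+o(1)}$, in either model.

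If $\theta<\min_S\psi$, an $h$-net gives $\mathbb P(\min_S|f|/\rho<\mu_n)\le n^{-c}$. Apply Borel–Cantelli along $n=\lceil\exp\sqrt j\rceil$ and use monotonicity in $n$.

If $\theta>\psi(x)$ at an interior point, there are $cn/\log n$ disjoint such balls near $x$, each empty with probability at least $n^{-1+c}$. The Poisson probability that none is empty is at most $\exp(-n^{c/2})$.

(c) Otherwise the set contains $k_0$ points that are pairwise $h\log n$ apart. Nearby points of $h\mathbb Z^d$ are then centres of disjoint empty balls of radius $\frac\kappa2h(\log n)^{1/d}$. There are at most $Cn(\log n)^{Ck_0}$ such configurations, each of Poisson probability at most $n^{-c(\kappa)k_0}$. Take $k_0$ large. ∎

In particular, eventually
$$c(\log n)^{-1/d}\le hM_n^{\rm cov}(Z)\le C(\log n)^{-1/d}.\tag{3}$$

### 3.2 Averaging along all curves

A worst-case trajectory depends on the data and can steer towards holes. We therefore need a law of large numbers that holds on all curves at once.

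Call a function $\phi(x)$ of the data *local* if, for some $C_\phi\ge1$:

- $\phi$ is $C_\phi$-Lipschitz and $0\le\phi\le C_\phi\rho$;
- $\phi(x)$ is determined by the samples in $\overline{\mathbf B}(x,C_\phi\rho(x))$;
- in the Poisson model, $h^{-1}\mathbb E[\phi(x)\mathbf 1_{\rho(x)\le h\log n}]$ converges uniformly on $Z'$ to a continuous function $\bar\phi(x)$.

The functions $\rho_k=\min(\rho,kh)$ and $\rho$ are local, with respective means
$$\beta_k(x)=\int_0^k\exp(-\omega_dp(x)t^d)\,dt,\qquad \beta(x)=\frac{\Gamma(1+1/d)}{(\omega_dp(x))^{1/d}}.$$

**Proposition 5.** Let $\phi$ be local and $\varepsilon>0$. There is $C_\varepsilon$ such that eventually
$$\Big|\int_0^\ell\phi(x^0+te+y(t))\,dt-h\bar\phi(x^0)\ell\Big|\le\varepsilon h\ell_n+C_\varepsilon h\int_0^\ell|y'|\tag{4}$$
for all $x^0\in Z$, unit vectors $e$, lengths $\ell\le\ell_n$, and curves $y:[0,\ell]\to e^\perp$ with $y(0)=0$ and $|y|\le\ell_n$.

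*Proof.* See Appendix B. ∎

Put $\Delta_n=\ell_n/(2\max_{Z'}|f|)$.

**Corollary 6.** Let $\phi$ be local and $\varepsilon_n\to0$. Almost surely,
$$\int_0^t\phi(x(u))\,du=h\bar\phi(x(0))\,t+o(h\ell_n),$$
uniformly over $t\le\Delta_n$ and curves with $x(0)\in Z$ and $|\dot x-f(x)|\le\varepsilon_n$.

*Proof.* Here $\dot x=f(x(0))+o(1)$. The curve is thus a graph of slope $o(1)$ over the direction of $f(x(0))$, travelled at axial speed $(1+o(1))|f(x(0))|$. Apply (4) along a sequence $\varepsilon\to0$. ∎

### 3.3 The homogenized inclusion

Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^d$. For $f$ of class $C^1$ and $M>L$, let $\mathcal B_M(x)$ be the convex body with support function
$$H(x,e)=p(x)^{-1/d}\ \mathbb E\max\big\{e\cdot v:\ |v-Df(x)y|\le M|y|\ \text{ for all }y\in\Pi\big\}.\tag{5}$$
As in (1), it lies between the centred balls of radii $(M-L)\beta(x)$ and $(M+L)\beta(x)$.

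**Theorem 7.** Suppose that $f$ is $C^1$ near $\overline X$. Fix $M>L$, a compact $K\subset X$ and $\delta\in(0,1)$. Eventually,
$$K\cap\mathbf H\big((1+\delta)h\mathcal B_M\big)\ \subset\ K\cap\mathbf R_n^{\rm PWA}(M)\ \subset\ \mathbf H\big((1-\delta)h\mathcal B_M\big).$$

*Proof.* Shrink $Z'$ so that $f$ is $C^1$ near it. For a unit vector $e$, put
$$\phi_e(x)=\max_{v\in F(x)}e\cdot(v-f(x)).$$

*The function $\phi_e$ is local.* By (1), $0\le\phi_e\le(M+L)\rho$, and samples farther than $\frac{M+L}{M-L}\rho(x)$ impose no further constraint. By Kirszbraun's theorem, every $v\in F(x)$ is the value of a consistent field, so $\phi_e$ is $(M+L)$-Lipschitz.

Now let $x^n\to x$ and magnify by $1/h$ about $x^n$. On bounded sets, the Poisson samples converge in total variation to a process of intensity $p(x)$, and $(f(x^n+hy)-f(x^n))/h\to Df(x)y$. A finite intersection of balls with a common interior point depends continuously on their centres. The exponential tails of $\rho/h$ give uniform integrability. Hence $\bar\phi_e=H(\cdot,e)$. The same argument shows that $H$ is continuous.

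Fix a finite $\varepsilon$-net of unit vectors, with $\varepsilon$ small in terms of $\delta$. By (1) and Lemma 4(a), Corollary 6 applies to solutions of $\dot x\in F(x)$.

*First inclusion.* Suppose a solution from $x_0\in K$ is a failure. Cut it into windows of durations between $\Delta_n/2$ and $\Delta_n$. On each window, $w=\dot x-f(x)$ satisfies $\int|w|=O(h\ell_n)$. Its mean satisfies $e\cdot\bar w\le h(H(x^0,e)+o(1))$ for every $e$ in the net, so $\bar w\in(1+\delta/2)h\mathcal B_M(x^0)$. Lemma 3(c) gives $x_0\notin\mathbf H((1+\delta)h\mathcal B_M)$. Lemma 2 concludes.

*Second inclusion.* Let $x_0\in K\setminus\mathbf H((1-\delta)h\mathcal B_M)$. Take $z$ from Lemma 3(b), with disturbance $(1-\delta/2)h\mathcal B_M$. We track it by a solution $x$ of $\dot x\in F(x)$, on windows of duration $\Delta_n$, for as long as $x$ stays in $Z$.

At the start of a window let $D=z-x$, and choose $e$ in the net closest to the direction of $D$ (any $e$ if $D=0$). Let $\dot x$ maximize $e\cdot v$ over $F(x)$. Such a solution exists because the set of maximizers is nonempty, compact, convex and upper semicontinuous in $x$ [21].

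If $|D|\le h$, then $z-x$ changes by $O(h\ell_n)$ during the window. By Corollary 6, the component of the total change along $D$ is at most
$$\Delta_n\big(L|D|-\tfrac\delta2hH(x^0,e)+C\varepsilon h+o(h)\big).$$
So, when $|D|/h$ is below a small constant, the next error $D'$ satisfies
$$|D'|^2\le|D|^2-ch\ell_n|D|+Ch^2\ell_n^2.$$
Induction from $D=0$ gives $|z-x|=O(h\ell_n)=o(h)$. Thus $x$ avoids $A$ by Lemma 3(a), and it leaves $X$ if $z$ ends. By Lemma 2, $x_0$ has no certificate. ∎

## 4 Optimality among sound methods

Solutions of $\dot x\in F(x)$ need not be trajectories of any consistent field, so a Lyapunov argument could waste information. The next theorem bounds this loss. It needs no differentiability, and it holds uniformly in $M$ almost up to the covering level.

**Theorem 8.** Fix a compact $K\subset X$ and $\delta\in(0,1)$. There is a constant $M_0$ such that eventually the following hold for every $M$ with $L\le M\le M_n^{\rm cov}(Z)-\sqrt h$.

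(i) Every compact subset of $K\cap\mathbf H\big((1+\delta)(M+L)h\beta\big)$ has a certificate.

(ii) If $M>M_0$, then $K\cap\mathbf R_n^*(M)\subset\mathbf H\big((1-\delta)(M-M_0)h\beta\big)$.

### 4.1 Crossing the holes

*Proof of Theorem 8(i).* Put $s=(M+L)h$ and $\mu=M_n^{\rm cov}(Z)$. By (3), $s\to0$ uniformly in $M$. Suppose a solution $x$ of $\dot x\in F(x)$ from $x_0\in K$ is a failure. By Lemma 2, it suffices to show that $x_0\notin\mathbf H((1+\delta)s\beta)$. Fix a small $\varepsilon>0$. We construct windows one after another.

*Step 1: the solution advances.* Start a window at $x^0$ and put $e=f(x^0)/|f(x^0)|$. For $x\in Z\cap\mathbf B(x^0,2\ell_n)$, choose $i$ with $\mu|x-x_i|\le|f_i|$. Then $|x-x_i|\le|f(x)|/(\mu-L)\le\ell_n$, so the angle between $f_i$ and $e$ is $O(\ell_n)$. Every $v\in F(x)$ therefore satisfies
$$e\cdot v\ \ge\ e\cdot f_i-M|x-x_i|\ \ge\ |f_i|\big(1-M/\mu-C\ell_n^2\big)\ \ge\ ch^{3/2}.$$
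The last step uses $1-M/\mu\ge\sqrt h/\mu\ge h^{3/2}$ and $\ell_n^2=o(h^{3/2})$.The solution thus traces a Lipschitz graph $x^0+te+y(t)$. Stop it when $t=\ell_n$, or $|y|=\ell_n$, or the failure ends. This happens in finite time, at some abscissa $\ell$.

*Step 2: large holes are bypassed.* Let
$$G=\{x\in\mathbf B(x^0,2\ell_n):(M+L)\rho(x)>\tfrac\varepsilon2|f(x^0)|\}.$$
Suppose $G$ is nonempty. By (3) and Lemma 4(c), it is covered by $k_0=k_0(\varepsilon)$ balls of radius $h\log n$. Follow the graph. On meeting one of these balls, take the chord to the last point of the graph in that ball, at speed $|f(x^0)|$.

The result is a graph with the same endpoints and at most $k_0$ chords. We keep the notation $x,y$ for it. Since $G\neq\emptyset$, Lemma 4(a) gives $s\ge c\varepsilon/\log n$. Hence the chords contribute $O(k_0h\log n)=o(s\ell_n)$ to $\int|\dot x-f(x)|$. If $G$ is empty, no chords are needed.

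Off the chords, (1) gives
$$|\dot x-f(x)|\le(M+L)\rho(x),\qquad|\dot x-f(x^0)|\le\varepsilon|f(x^0)|.\tag{6}$$

*Step 3: averaging.* Let $I=\int_0^\ell\rho(x^0+te+y(t))\,dt$. By (6),
$$\int_0^\ell|y'|\le C(M+L)I+C\ell_n^2+2k_0h\log n.$$
Insert this in (4) for $\phi=\rho$. Since $s\to0$, the term containing $I$ is absorbed, and
$$I\le h\big(\beta(x^0)\ell+2\varepsilon\ell_n\big),\qquad\int_0^\ell|y'|=o(\ell_n).$$
Thus $\ell=\ell_n$ unless the failure has ended. The duration $\Delta$ of the modified window lies between $\ell/((1+\varepsilon)|f(x^0)|)$ and $C\ell_n$. Using (6) again,
$$\int|\dot x-f(x)|\le\frac{(M+L)I}{(1-\varepsilon)|f(x^0)|}+o(s\ell_n)\le s\beta(x^0)\Delta+C\varepsilon s\ell_n,$$
with $C$ independent of $\varepsilon$.

Merge a final incomplete window with its predecessor, which exists because $K$ is at positive distance from $\partial X$. All windows now last at least $c\ell_n$. On each of them, the mean of $\dot x-f(x)$ has norm at most $(1+C\varepsilon)s\beta(x^0)$. Lemma 3(c) concludes. ∎

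### 4.2 Realizing a disturbance by a consistent field

For the converse, a time-varying disturbance must be turned into one autonomous field that matches the data, with almost no loss of strength.

**Proposition 9.** Fix a compact $K\subset X$, $\delta\in(0,1)$ and a sequence $s_n\to0$. There is $M_0$ such that eventually the following holds. Let $0<M'h\le s_n$ and $x_0\in K\setminus\mathbf H((1-\delta)M'h\beta)$. Then there is an $(M'+M_0)$-Lipschitz field $g$ such that

- $g=f$ at the samples and on $A$;
- $\sup|g-f|\le CM'h$;
- the trajectory of $g$ from $x_0$ does not succeed.

*Proof.* See Appendix C. ∎

*Proof of Theorem 8(ii).* Apply Proposition 9 with $M'=M-M_0$, using (3). ∎

**Corollary 10.** For a compact $K\subset X$ and $\varepsilon>0$ there is $M_1$ such that, for each $M\ge M_1$, eventually
$$K\cap\mathbf R_n^*(M)\subset\mathbf R^{\rm PWA}_{\lceil(1+\varepsilon)n\rceil}(M).$$

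*Proof.* Choose $\delta$ small and then $M_1$ large, so that $(1+\delta)(M+L)(1+\varepsilon)^{-1/d}\le(1-\delta)(M-M_0)$. Apply Theorem 8(ii) at $n$ and Theorem 8(i) at $\lceil(1+\varepsilon)n\rceil$. ∎

*Remark.* The field $g$ equals $f$ on $A$ and is uniformly close to it. So its only zero in $\overline X$ is the origin, and $A$ lies in its RoA. Theorem 8(ii) therefore persists even if a method is told both facts and is given $f$ on all of $A$.

## 5 Learnability

Fix a compact target $K\subset\mathbf R$ with $A\subset\operatorname{int}K$. Let $\mathcal O(K)$ be its forward orbit, which is compact. Put $S=K\setminus\operatorname{int}A$ and $m=\min_S\psi$. Assume
$$\psi>m\quad\text{on }\mathcal O(K)\setminus\operatorname{int}K.\tag{7}$$
Since $\psi(0)=0$, this holds for every prior of sufficiently small diameter.

Let $M_n^{\rm PWA}$ be the supremum of the bounds $M$ for which $K$ has a certificate. Let $M_n^*$ be the supremum of those for which $K\subset\mathbf R_n^*(M)$. Write $M_n^{\rm cov}=M_n^{\rm cov}(S)$.

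**Theorem 11.** Under (7), eventually
$$M_n^{\rm cov}-n^{-1/(2d)}\le M_n^{\rm PWA}\le M_n^*\le M_n^{\rm cov}.$$
Almost surely, all three levels are asymptotic to $(\omega_dm\,n/\log n)^{1/d}$.

Moreover, almost surely, for all $M\ge L$ outside a set of finite Lebesgue measure, the first $n$ for which $K$ has a certificate is the first $n$ for which $S\subset\bigcup_{i\le n}\mathbf B(x_i,|f_i|/M)$.

*Proof.* If $M>M_n^{\rm cov}$, some $x\in K\setminus A$ satisfies $|f_i|\le M|x-x_i|$ for all $i$. Kirszbraun's theorem gives a consistent field vanishing at $x$. With Lemma 2, this proves the last two inequalities. By (7), $m=\inf_{\operatorname{int}S}\psi$, so Lemma 4(b) gives the asymptotics of $M_n^{\rm cov}$.

Let $X'\subset X$ be the interior of a finite union of small cubes, chosen so that $\mathcal O(K)\subset X'$ and $\psi>m$ on $\overline{X'}\setminus\operatorname{int}K$. By Lemma 4(b), eventually
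$$M_n^{\rm cov}(\overline{X'}\setminus\operatorname{int}A)=M_n^{\rm cov}.$$
Assumptions 1–3 hold for $X'$. Relative to $X'$, Grönwall's inequality gives $K\subset\mathbf H(s\beta)$ for small $s$. By (3) and Theorem 8(i), $K$ eventually has a certificate whenever $L\le M\le M_n^{\rm cov}-\sqrt h$.

For the last assertion, call $n$ a jump if $M_n^{\rm cov}>M_{n-1}^{\rm cov}$. By the above, every sufficiently large exceptional $M$ lies in $[M_n^{\rm cov}-n^{-1/(2d)},M_n^{\rm cov}]$ for some jump $n$.

Condition on the first $n-1$ samples, and let $x$ attain the minimum defining $M_{n-1}^{\rm cov}$. A jump requires $|x_n-x|\le|f(x)|/(M_{n-1}^{\rm cov}-L)$. On the event $M_{n-1}^{\rm cov}\ge c(n/\log n)^{1/d}$, which eventually holds, this has conditional probability at most $C\log n/n$. Since $\sum_nn^{-1-1/(2d)}\log n<\infty$, the intervals almost surely have finite total length. ∎

*Remark.* To leading order, this threshold involves only the speed $|f|$ and the sampling density. The stability margin affects only how large $n$ must be. The inequality $M_n^*\le M_n^{\rm cov}$, unlike Theorem 8(ii), uses consistent fields with an additional equilibrium.

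## 6 Example

In the plane, let $J$ be the rotation by a right angle. Take $X=\mathbf B(0,2)$ and, near $\overline X$, a constant density $p$ and
$$f(x)=Jx-(1-|x|^2)x.$$
The RoA is the unit disc, and $\beta=1/(2\sqrt p)$. For small $s$, $\mathbf H(s\beta)$ is the open disc whose radius is the larger root of $r(1-r^2)=s\beta$.

By Theorem 8, for fixed $M>M_0$, both $\mathbf R_n^{\rm PWA}(M)$ and $\mathbf R_n^*(M)$ eventually lie between the discs of radii
$$1-\frac{(1+\delta)(M+L)}{4\sqrt{pn}}+O(1/n)\qquad\text{and}\qquad1-\frac{(1-\delta)(M-M_0)}{4\sqrt{pn}}+O(1/n).$$

The exact Lyapunov function $|x|^2$ does worse. By (1), its robust decrease requires $(M-L)\rho(x)<|x|(1-|x|^2)$. The circle of radius $1-c\sqrt{\log n/n}$ carries on the order of $\sqrt{n/\log n}$ disjoint discs of radius $\sqrt{\log n/(4\pi pn)}$. Each is empty with Poisson probability $n^{-1/4}$, so eventually one is empty. For small $c$, the decrease condition fails at its centre.

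Thus $|x|^2$ leaves a gap at least of order $\sqrt{\log n/n}$. A PWA function adapted to the holes closes it to order $n^{-1/2}$.

## 7 Conclusion

Random data limit stability certification in two ways. Typical gaps between samples act as a deterministic disturbance, which fixes the certified region. The largest gaps have no leading-order effect until they are about to conceal an equilibrium, which fixes the learnability threshold.

The results are asymptotic and concern noise-free data. We do not estimate $M_0$, the sample size at which the laws take effect, or the number of cells required. Convergence in Theorem 11 may be slow, since the proof needs $(\log n)^{-1/d}$ to be small. The exact law of $\mathbf R_n^*(M)$ for $M$ close to $L$, and the case of several equilibria in $\overline X$, remain open.

## Appendix A. Proof of Lemma 2

*Soundness.* For $v\in F(x)$,
$$q_k\cdot v\le\sum_i\big(f_i\cdot\gamma_{i,k}+M|\gamma_{i,k}|\,|x-x_i|\big).$$
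The right side is convex in $x$, so by (2) it is uniformly negative on $Y_k$. Hence $V$ decreases at a uniform rate along solutions in $Y$. A solution starting in $\{V<a\}$ reaches $\partial Y$ in finite time, and can do so only in $A$.

*Completeness.* Put $\sigma(x,v)=\max_i(|v-f_i|-M|x-x_i|)_+$, and call $\int\sigma(z,\dot z)$ the cost of a curve $z$. Let $A_\alpha$ be the set of points at distance at least $\alpha$ from $\mathbb R^d\setminus A$.

We claim that for some $\alpha>0$, every curve from $S$ that avoids $A_\alpha$ and costs at most $\alpha$ stays in $X$ and lasts less than $1/\alpha$. Otherwise take counterexamples with $\alpha\to0$, stopped at their first exit from $X$. Since $|\dot z|\le C+\sigma(z,\dot z)$, a subsequence converges locally uniformly to a Lipschitz failure. Passing to the limit in
$$|z(b)-z(a)-(b-a)f_i|\le M\int_a^b|z-x_i|+\alpha$$
shows that it solves $\dot z\in F(z)$, a contradiction.

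Put $T=1+1/\alpha$ and $\Lambda=(T+3)/\alpha$. Let $U(x)$ be the infimum of
$$\Lambda\cdot\text{cost}-\text{duration}$$
over curves from $S$ to $x$ that avoid $A_\alpha$ and last at most $T$. Then $U\ge-T$, and $U\le0$ on $S\setminus A$. A curve of value below $3$ costs less than $\alpha$. It therefore stays in $X$, lasts less than $T-1$, and can be prolonged.

Prolonging by short segments shows that $\min(U,3)$ is locally $\Lambda$-Lipschitz off $A_\alpha$. It also shows that
$$\nabla U(x)\cdot v\le\Lambda\sigma(x,v)-1\quad\text{for all }v,$$
almost everywhere on the open set $\{U<3\}\subset X$.

The set $Q=\{U\le1\}\setminus\operatorname{int}A$ is compact. For $v\in F(x)$ we have $\sigma(y,v)\le M|y-x|$. Mollification therefore gives a smooth $\tilde U$ such that, on a compact neighbourhood of $Q$,
$$|\tilde U-U|\le\tfrac18,\qquad\max_{v\in F(x)}\nabla\tilde U(x)\cdot v\le-\tfrac12.$$

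For fixed $x$, consider
$$q\longmapsto\inf\Big\{\sum_i\big(f_i\cdot\gamma_i+M|\gamma_i|\,|x-x_i|\big):\ \sum_i\gamma_i=q\Big\}.$$
This function is sublinear, and it is finite because it is at least $f(x)\cdot q$. It is thus the support function of a compact convex set. Taking a single nonzero $\gamma_i$ shows that this set lies in $F(x)$. So (2) can be satisfied at $y=x$ with gradient $\nabla\tilde U(x)$. After adjusting $\gamma_1$, the strict inequality persists for all nearby gradients and all nearby $y$.

Take a fine standard triangulation of $\mathbb R^d$. Let $Y$ be the union of the simplices meeting $Q$, and let $V$ interpolate $\tilde U$. Its values and gradients converge uniformly as the mesh is refined, so by compactness (2) holds on every simplex. Since $Q\subset\operatorname{int}Y$, we have $U>1$ on $\partial Y\setminus A$. The level $a=1/2$ completes the certificate. ∎

## Appendix B. Proof of Proposition 5

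Work in the Poisson model, and measure lengths and $\phi$ in units of $h$. Fix $x^0$ as origin and an orthonormal frame with first vector $e$. Write points as $(t,z)$, and put $\bar\phi=\bar\phi(x^0)$.

*Independent slabs.* Cut space into slabs $jb\le t<(j+1)b$, where $b\ge1$ is a constant. Let $q$ lie in slab $j$, at distance $u$ from its faces, with $|q|\le4\log^4n$. Let $\rho^j(q)$ be its distance to the samples in that slab, truncated at $\log n$. Since $d\ge2$,
$$\mathbb P(\rho^j(q)>r)\le\exp(-cr)\qquad(r\ge1),\tag{8}$$
with $c$ independent of $b$.

If $\rho^j(q)<u/C_\phi$, put $\phi^\pm(q)=\phi(q)$. Otherwise put $\phi^-(q)=0$ and $\phi^+(q)=C_\phi\rho^j(q)$. For large $n$, these variables depend only on the samples in slab $j$. On the event of Lemma 4(a), $\phi^-\le\phi\le\phi^+$. By (8) and locality,
$$|\mathbb E\phi^\pm(q)-\bar\phi|\le C\exp(-cu)+o(1).$$

For $z\in\varepsilon\mathbb Z^{d-1}$ with $|z|\le2\log^4n$, define
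$$U^\pm_{j,z}=\pm\int_{jb}^{(j+1)b}\big(\phi^\pm(t,z)-\bar\phi\big)\,dt-2\varepsilon b.$$
Fix $b$ so large that $\mathbb EU^\pm_{j,z}\le-\varepsilon b$ for large $n$. By (8) and Jensen's inequality, these variables have uniformly bounded exponential moments near zero. Hence there are $\lambda>0$ and $\kappa<1$ with $\mathbb E\exp(\lambda U^\pm_{j,z})\le\kappa$.

*Summing over paths.* Choose $B$ such that
$$\kappa\sum_{z\in\varepsilon\mathbb Z^{d-1}}\exp(-\lambda B|z|)\le1.$$
For a sequence $z_0=0,z_1,\dots,z_{N-1}$ in the above range, put
$$\Sigma^\pm=\sum_jU^\pm_{j,z_j}-B\sum_j|z_j-z_{j-1}|.$$
By independence, the sum of $\exp(\lambda\Sigma^\pm)$ over all sequences of length $N$ has expectation at most $1$. By Markov's inequality, $\Sigma^\pm\le\log^2n$ for all of them, except with probability $2\exp(-\lambda\log^2n)$.

This allows a union bound over $N\le\log^4n$ and over an $n^{-2}$-net of origins and frames. Since $\phi$ is Lipschitz and $\bar\phi$ is uniformly continuous, passing to arbitrary origins and frames changes the integrals by $o(\log^4n)$.

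*Rounding a curve.* Given $y$, keep $z_j=z_{j-1}$ if $|y(jb)-z_{j-1}|\le\varepsilon\sqrt d$. Otherwise let $z_j$ be a lattice point nearest to $y(jb)$. Between two changes, $y$ moves by some distance $D\ge\varepsilon\sqrt d/2$, while $z$ moves by at most $D+\varepsilon\sqrt d\le3D$. Hence $\sum_j|z_j-z_{j-1}|\le3\int|y'|$.

Replacing $y(t)$ by $z_j$ in slab $j$ changes the integral of $\phi$ by at most $C_\phi(\varepsilon\sqrt d\log^4n+b\int|y'|)$. The last incomplete slab contributes $O(b\log n)$. The total error is at most
$$(3+C_\phi\sqrt d)\,\varepsilon\log^4n+(3B+C_\phi b)\int|y'|.$$
Restoring the units and renaming $\varepsilon$ gives (4). ∎

## Appendix C. Proof of Proposition 9

Put $s=M'h$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $M'$ and $x_0$. They may depend on the constants chosen below.

*Step 1: a regular reference curve.* Take $\hat z$ from Lemma 3(b), with disturbance $(1-7\delta/8)s\beta$. For a large constant $\nu$, solve
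$$\dot z=f(z)+w,\qquad w=\nu(\hat z-z),\qquad z(0)=x_0.$$
Then
$$|w(t)|\le\nu\int_0^t\exp\big(-(\nu-L)(t-u)\big)\,|\dot{\hat z}-f(\hat z)|\,du.$$
Since $\beta$ is uniformly continuous, a large $\nu$ gives $|w|\le(1-3\delta/4)s\beta(z)$. Also $|z-\hat z|\le Cs/\nu$, and $w$ is $O(s)$-Lipschitz. If $z$ ends, it does so at distance at least $c_2s$ from $X$, for some $c_2>0$.

Extend $z$ backwards to $[-\tau,0]$ with $w=0$. By Lemma 3(a), we can fix $\tau>0$ so small that $z$ stays in $Z'$, stays at distance at least $c_1$ from $A$, and satisfies
$$|z(t)-z(t')|\ge c|t-t'|\qquad\text{for }|t-t'|\le2\tau.\tag{9}$$
Choose $k$ with $\beta_k\ge(1-\delta/4)\beta$ on $Z'$, so that $|w|\le(1-\delta/2)s\beta_k(z)$. Put $\varepsilon=\frac\delta8\min_{Z'}\beta_k$.

We will choose $\alpha\le1/12$ small, then $\lambda$ large, then $\eta$ small. Put $r=\varepsilon s/\lambda$.

*Step 2: the first near return.* Let $t_2$ be the first time at which $|z(t_2)-z(t_1)|\le r$ for some $t_1\in[-\tau,t_2-\tau]$. Such a time exists if $z$ is infinite, because $z$ is bounded. If there is none, let $t_2$ be the final time. By (9) and minimality,
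$$|z(t)-z(t')|\ge r\qquad\text{for }t,t'\in[-\tau,t_2],\quad|t-t'|\ge\sqrt s.\tag{10}$$
When there is a return, $t_2-t_1>2\tau$ and $\Delta=z(t_2)-z(t_1)$ has norm $r$.

Define *centres* at phase $t$ by
$$z^1(t)=z(t)\quad(0\le t\le t_2),\qquad z^2(t)=z(t)+\exp(-\lambda(t-t_1))\Delta\quad(t_1\le t\le t_2).$$
The second family is used only when there is a return. Call a phase *active* if $t\le t_2-\sqrt s$.

We claim that two centres within $3\alpha r$ of each other, at active phases $t,t'$, have $|t-t'|=O(s)$. By (9), it suffices to exclude $|t-t'|\ge\tau$.

Write the centres as $z(t)+a\Delta$ and $z(t')+a'\Delta$, with $1\ge a\ge a'\ge0$. If $|t-t'|\ge\tau$, then (10) gives $a-a'\ge1-3\alpha$. Therefore
$$0\le u:=t-t_1\le4\alpha/\lambda,\qquad|z(t')-z(t)-\Delta|\le6\alpha r.$$
We have $t'-u\ge-\tau$. Indeed, for a centre of the first family $t'\ge0$ and $u\le\tau$, while for one of the second family $a'<a$ forces $t'>t$.

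Follow both pieces of $z$ backwards for time $u$. By Grönwall's inequality, their relative speed is at most $C_0s$, with $C_0$ independent of $\alpha$ and of $\lambda\ge L$. So
$$|z(t'-u)-z(t_2)|\le(6+4C_0/\varepsilon)\,\alpha r<r$$
for small $\alpha$. This contradicts (10), and proves the claim.

*Step 3: the field.* Let $P_t$ be the orthogonal projection onto $\dot z(t)^\perp$, which is Lipschitz in $t$. Put
$$\Omega(t,y)=w(t)-\lambda P_t(y-z(t)).$$
Call $(t,y)$ *admissible* if $t$ is active and $y$ lies within $\alpha r$ of a centre at phase $t$. Such pairs satisfy
$$|\Omega(t,y)|\le|w(t)|+2\lambda r\le(1-\delta/4)s\beta_k(z(t)).\tag{11}$$
For a constant $\Lambda$, any two of them satisfy
$$|\Omega(t,y)-\Omega(t',y')|\le\Lambda|y-y'|+O(s^2).\tag{12}$$
If $|y-y'|\ge\alpha r$, this follows from (11). Otherwise Step 2 gives $|t-t'|=O(s)$. Then $w(t)-w(t')$, $P_t(z(t)-z(t'))$ and $(P_t-P_{t'})(y'-z(t'))$ are all $O(s^2)$.

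Define $W$ componentwise by
$$W_j(x)=\inf_{(t,y)\text{ admissible}}\big(\Omega_j(t,y)+\Lambda|x-y|\big).$$
It is $O(1)$-Lipschitz, and (12) gives $W(y)=\Omega(t,y)+O(s^2)$ on admissible pairs. Projecting its values onto a centred ball of radius $Cs$ preserves both facts and makes $\sup|W|=O(s)$.

Choose a Lipschitz function $\tilde\beta$ on $\mathbb R^d$, bounded between positive constants, with $|\beta_k/\tilde\beta-1|\le\eta$ on $Z'$. Let $U$ be the projection of $W/(s\tilde\beta)$ onto the closed unit ball, multiplied by $\min(1,2\operatorname{dist}(\cdot,A)/c_1)$. Then $|U|\le1$ and $\operatorname{Lip}U=O(1/s)$. By (11), $U=W/(s\tilde\beta)$ at admissible points. Set
$$g=f+M'\rho_kU.$$
This field agrees with $f$ at the samples and on $A$, and $|g-f|\le ks$. Moreover,
$$\operatorname{Lip}g\le L+M'+ks\operatorname{Lip}U\le M'+M_0,$$
with $M_0$ independent of $n$, $M'$ and $x_0$.

*Step 4: tracking.* Follow the trajectory $x$ of $g$ from $x_0$ for as long as it stays in $Z$. Define a phase by
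$$\dot\theta=1+\lambda\,\frac{(x-z(\theta))\cdot\dot z(\theta)}{|\dot z(\theta)|^2},\qquad\theta(0)=0.$$
If there is a return, reset $\theta$ to $t_1$ whenever it reaches $t_2$. This divides time into laps. Put $\zeta=x-z^1(\theta)$ on the first lap and $\zeta=x-z^2(\theta)$ on later laps.

As long as $|\zeta|\le\alpha r$, we have $\dot\theta=1+O(s)$, and differentiation gives
$$\dot\zeta=-\lambda\zeta+\big(f(x)-f(z(\theta))\big)+\xi+O(s^2),\qquad\xi=(g-f)(x)-\Omega(\theta,x).\tag{13}$$
The difference of values of $f$ is at most $2Lr$, and $\xi=O(s)$. It follows that $\Omega(\theta(t),x(t))$ is $O(s)$-Lipschitz within a lap. At active phases,
$$(g-f)(x)=\frac{\rho_k(x)}{h\tilde\beta(x)}\big(\Omega(\theta,x)+O(s^2)\big).$$

Apply Corollary 6 to $\rho_k$ on consecutive windows. An incomplete window and the inactive phases contribute $O(s\ell_n+s^{3/2})=o(s)$. So, on any interval $[a,b]$ within a lap,
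$$\Big|\int_a^b\xi\Big|\le C_1\eta s(b-a)+o(s),$$
with $C_1$ independent of $\eta$. Variation of constants in (13), followed by integration by parts, gives on a lap starting at $t^0$
$$|\zeta(t)|\le\exp(-\lambda(t-t^0))\,|\zeta(t^0)|+\Big(\frac{2L}\lambda+\frac{C_1\eta}\varepsilon+o(1)\Big)r.$$
Choose $\lambda$ large and $\eta$ small, so that the last term is at most $\alpha r/5$.

A lap followed by a reset lasts at least $\tau/2$, and the reset changes $\zeta$ by at most $\exp(-2\lambda\tau)r$. Hence, for large $\lambda$, if $|\zeta|\le\alpha r/2$ at the start of a lap, then $|\zeta|<\alpha r$ throughout that lap and $|\zeta|\le\alpha r/2$ at the start of the next. Since $\zeta(0)=0$, the bound $|\zeta|<\alpha r$ never breaks.

Thus $x$ stays within $2r$ of $z(\theta)$, and it cannot reach $A$ while it is being followed. If there is a return, this continues forever or until $x$ leaves $X$. If there is none, then either $x$ leaves $X$ earlier or $\theta$ reaches the final time. At that time $x$ is outside $X$, because $\alpha r<c_2s$ for large $\lambda$. In every case the trajectory does not succeed. ∎
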